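# Cost-Aware Bayesian Optimization of Subgoals with Arbitrary Learning Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning the exploration strategy of a reinforcement learning agent is expensive, so it is tempting to judge candidate strategies by short training runs. The BESD algorithm of Wang, Poloczek, and Jiang does this with a Gaussian process model of the learning curve and a knowledge-gradient-per-cost rule. Its asymptotic optimality is known when the objective is drawn from that model, under which every learning curve is a straight line. We prove that the same algorithm is asymptotically optimal for *every* objective, with arbitrary learning curves and non-Gaussian noise, and we give finite-budget error bounds. The reason is that BESD makes only a bounded number of short runs, whatever it observes. This holds for a general class of kernels whenever an explicit index is below one, and it can fail whenever the index exceeds one. We also show that maximizing the final posterior mean over the continuous domain lowers the loss due to a grid of fill distance $d$ from order $d$ to order $d^3$, which is optimal.

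## 1 Introduction

When rewards are sparse, a reinforcement learning (RL) agent can learn much faster if intermediate subgoals guide it. Choosing the subgoals is itself a costly optimization problem, because assessing a design means training an agent. Wang, Poloczek, and Jiang (2023), abbreviated WPJ below, address this with *Bayesian exploratory subgoal design* (BESD). Each iteration selects a design $\theta$, a training length $\tau$, and a number of replications $q$. The aim is to maximize the performance $u(\theta,\tau_{\max})$ reached after full-length training.

WPJ prove two theorems for an objective drawn from their Gaussian process (GP) prior and observed with Gaussian noise. The first says that BESD is asymptotically optimal on a finite grid of designs. The second says that, with probability $1-\delta$, its limiting loss on the continuous domain is at most $d\,\|L_\delta\|$. Here $d$ is the fill distance of the grid and $\|L_\delta\|$ is a probabilistic Lipschitz constant.

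Their kernel makes $\tau\mapsto u(\theta,\tau)$ affine with probability one. The theorems therefore say nothing about an agent that earns no reward for a while and then succeeds. This mismatch can matter. Take three equally spaced lengths and two designs with learning curves
$$(0,\,0,\,1)\qquad\text{and}\qquad(0.9,\,0.9,\,0.9).$$
If all six pairs $(\theta,\tau)$ are sampled equally often, the posterior mean tends to the least-squares lines. These end at $5/6$ and $0.9$, so the worse design is recommended. Thus even sampling every configuration infinitely often does not ensure optimality. One has to understand which lengths the acquisition function chooses.

### 1.1 Our Contributions

We introduce an index $\rho$ that depends only on the training lengths and on the space of learning curves the kernel can represent. The kernel of WPJ always has $\rho<1$.

- **Optimality for every objective (Theorem 1).** If $\rho<1$, the number of short runs is bounded by a constant, uniformly over all observation sequences. It follows that unmodified BESD eventually recommends a best grid design for every $u$, under any martingale-difference noise of bounded variance. We also bound its error probability after $N$ iterations.
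- **A sharp threshold (Theorem 2).** For every curve space with $\rho>1$, there are hyperparameters and objectives for which BESD never makes a full-length run.
- **The optimal discretization error (Theorem 3).** Suppose that only the final performance is a draw from the Matérn prior. Maximizing the posterior mean over the whole domain then gives a limiting loss of order $d^3$. No method that evaluates only on a well-spread grid achieves a better order.

## 2 Related Work

Our results touch three lines of research.

### 2.1 Knowledge Gradient

Frazier et al. (2008, 2009) prove consistency of the knowledge gradient on finite sets. Poloczek et al. (2017) treat the cost-normalized rule with several information sources, and WPJ build on their argument. Bect et al. (2019) prove consistency on continuous domains. All of these results hold almost surely under the prior, so they do not cover objectives outside its support.

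For a fixed objective, Ryzhov (2016) derives limiting sampling ratios and Li and Gao (2022) derive finite-time error bounds. Both assume independent normal beliefs and a single fidelity. Our Lemma 6 follows their idea of comparing the acquisition values of frequently and rarely sampled designs. Takeno (2026) bounds the Bayesian regret of a different one-step rule under a correctly specified GP.

### 2.2 Multi-Fidelity Optimization

Regret bounds with several fidelities typically require known bounds on the bias (Kandasamy et al., 2016) or a joint GP model (Song et al., 2019). Mikkola et al. (2023) show experimentally that unreliable sources can do harm. They add a safeguard to the algorithm, whose guarantee still assumes a draw from a known multi-output GP. Hossen et al. (2026) analyze another method for objectives uniformly close to a reproducing kernel Hilbert space (RKHS) ball. Sutter et al. (2026) study the loss that remains when the target fidelity cannot be queried.

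We know of no earlier guarantee for the cost-normalized knowledge gradient under an arbitrarily wrong model of the fidelities. The geometry behind our index is that of Elfving's (1952) theorem on optimal regression designs.

### 2.3 Interpolation Error

Uniform error bounds for kriging (Vazquez and Bect, 2011; Wang, Tuo, and Wu, 2020) give an optimization error of order $d^{5/2}\sqrt{\log(1/d)}$ for the Matérn-5/2 kernel. Theorem 3 improves this to $d^3$ at any fixed confidence level and gives a matching lower bound. The proof uses the norming-set method (Wendland, 2005). It also uses quadratic growth at the maximizer, a property exploited for GP bandits by de Freitas et al. (2012) and Scarlett (2018).

## 3 Problem Formulation

Let $\Theta\subset\mathbb R^m$ be a compact set of designs. Let $\bar\Theta=\{\theta_1,\dots,\theta_M\}\subseteq\Theta$ be a fixed grid with $M\ge2$ and fill distance
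$$d=\max_{\theta\in\Theta}\min_i\|\theta-\theta_i\|.$$
Training lengths and replication counts lie in finite sets $\mathcal T$ and $\mathcal Q$ of positive integers, with $|\mathcal T|\ge2$. We call a length $\tau<\tau_{\max}$ *short*, and write $\gamma_\tau=\tau/\tau_{\max}$ for its relative cost.

The objective $u:\Theta\times\mathcal T\to\mathbb R$ is the expected performance of an agent trained with design $\theta$ for $\tau$ interactions. Nothing else about the RL problem is needed. In iteration $n=0,1,\dots$ the algorithm chooses $(\theta^n,\tau^n,q^n)\in\bar\Theta\times\mathcal T\times\mathcal Q$, pays $q^n\tau^n$, and observes
$$y^{n+1}=u(\theta^n,\tau^n)+\varepsilon^{n+1}.$$
Let $\mathscr F^n$ be the history up to and including this choice. We consider two conditions on the noise, each for some $\bar\sigma\in(0,\infty)$ unknown to the algorithm.

- **(N1)** $\mathbb E[\varepsilon^{n+1}\mid\mathscr F^n]=0$ and $\mathbb E[(\varepsilon^{n+1})^2\mid\mathscr F^n]\le\bar\sigma^2$.
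- **(N2)** $\mathbb E[\exp(\alpha\varepsilon^{n+1})\mid\mathscr F^n]\le\exp(\alpha^2\bar\sigma^2/2)$ for all $\alpha\in\mathbb R$.

Condition (N2) implies (N1). It holds for unbiased observations of a bounded return.

## 4 Cost-Aware Bayesian Optimization under Misspecification

### 4.1 Surrogate Model

BESD computes its posterior *as if* $u$ were a GP $f$ with mean $\mu^0$ and kernel $k$, observed with independent Gaussian noise of variance
$$\lambda(q)=\sigma^2_{\rm env}+\sigma^2_{\rm rep}/q\in[\lambda_-,\lambda_+],\qquad\lambda_->0.$$
We write $\mu^n$, $\operatorname{Cov}_n$ and $\operatorname{Var}_n$ for the resulting posterior quantities. WPJ use
$$k\big((\theta,\tau),(\theta',\tau')\big)=k_\theta(\theta,\theta')\,\phi(\tau)^\top\Sigma_\phi\,\phi(\tau'),\tag{1}$$
where $k_\theta$ is Matérn-5/2 and $\phi(\tau)=(1,\tau)^\top$. We take $\Sigma_\phi$ to be positive definite, and work with the following larger class.

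**Assumption 1.** There is a subspace $V\subseteq\mathbb R^{\mathcal T}$, the *curve space*, such that the prior covariance matrix $K$ on $\bar\Theta\times\mathcal T$ has range
$$\mathcal V=\{v:\ v(\theta_i,\cdot)\in V\text{ for all }i\}.$$
The set $V_1=\{h\in V:h(\tau_{\max})=1\}$ is nonempty.

We let $0<\kappa_-\le\kappa_+$ bound the nonzero eigenvalues of $K$.

Assumption 1 concerns the algorithm's model and places no restriction on $u$. It holds for (1), with $V$ the span of the components of $\phi$. It also holds for every nonsingular $K$, with $V=\mathbb R^{\mathcal T}$. Conditioning on finitely many noisy observations does not change the range of $K$, so initial samples can be absorbed into the prior.

The index of the curve space is
$$\rho=\min_{h\in V_1}\ \max_{\tau<\tau_{\max}}\frac{|h(\tau)|}{\gamma_\tau}.\tag{2}$$
Thus $\rho<1$ means that the model can represent a curve that reaches one at $\tau_{\max}$ while staying, in absolute value, strictly below the relative cost at every short length.

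If $V$ contains the affine functions, take $h(\tau)=(\tau-\tau_{\min})/(\tau_{\max}-\tau_{\min})$. Then $0\le h(\tau)<\gamma_\tau$ for short $\tau$. Hence **the kernel of WPJ has $\rho<1$ for every $\mathcal T$.**

### 4.2 Acquisition Function

Let $\mu^n_*=\max_{\theta\in\bar\Theta}\mu^n(\theta,\tau_{\max})$. The knowledge gradient $\nu^n(\theta,\tau,q)$ is the expected value of $\mu_*^{n+1}-\mu_*^n$, under the surrogate posterior, if $(\theta,\tau,q)$ is evaluated next. BESD chooses
$$(\theta^n,\tau^n,q^n)\in\operatorname*{arg\,max}_{\bar\Theta\times\mathcal T\times\mathcal Q}\ \frac{\nu^n(\theta,\tau,q)}{q\tau},\tag{3}$$
with any tie-breaking rule. After $N$ iterations, the recommendations on the grid and on the whole domain are
$$\theta^N_{\rm rec}\in\operatorname*{arg\,max}_{\theta\in\bar\Theta}\mu^N(\theta,\tau_{\max}),\qquad \hat\theta^N\in\operatorname*{arg\,max}_{\theta\in\Theta}\mu^N(\theta,\tau_{\max}).$$

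### 4.3 Theoretical Analysis

All proofs are in Appendix A. We begin with the grid.

**Theorem 1.** *Suppose that Assumption 1 holds and $\rho<1$.*

*(a) There is a constant $L$, depending only on $M,\mathcal T,V,\kappa_\pm,\lambda_\pm$, such that BESD makes at most $L$ short evaluations on every sequence of real observations.*

*(b) For every objective $u$ and any noise satisfying (N1), almost surely $\mu^N(\theta,\tau_{\max})\to u(\theta,\tau_{\max})$ for all $\theta\in\bar\Theta$, and*
$$u(\theta^N_{\rm rec},\tau_{\max})=\max_{\theta\in\bar\Theta}u(\theta,\tau_{\max})\tag{4}$$
*for all sufficiently large $N$.*

*(c) Under (N2), the probability that (4) fails at iteration $N$ is at most $Ce^{-c\sqrt{\log N}}$. If the values $u(\theta_i,\tau_{\max})$ are distinct, it is at most $Ce^{-cN}$. The constants $c,C>0$ depend on the instance but not on $N$.*

For the kernel (1), conditioning on a draw from the prior in part (b) recovers Theorem 1 of WPJ. Part (a) also has a practical meaning: on a fixed grid, BESD's use of short runs does not grow with the budget.

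The next result shows that the threshold one cannot be raised.

**Theorem 2.** *Suppose that Assumption 1 holds with $\rho>1$, that $\mu^0=0$, and that every diagonal entry of $K$ is less than $(\rho^2-1)\lambda_-$. If all short evaluations return zero, then BESD never chooses $\tau_{\max}$. Consequently, there is a $\{0,1\}$-valued objective, observed without noise, for which BESD is asymptotically optimal with probability at most $1/M$.*

For any curve space with $\rho>1$, the variance condition can be met by rescaling $K$.

We turn to the continuous domain, and write
$$\operatorname{Reg}(\theta)=\max_{\theta'\in\Theta}u(\theta',\tau_{\max})-u(\theta,\tau_{\max}).$$
Some regularity in $\theta$ is now necessary. We keep the GP assumption of WPJ at $\tau_{\max}$ only.

**Theorem 3.** *Let $\Theta=[0,1]^m$. Let the surrogate have mean zero and kernel (1), with any features $\phi$ for which $\rho<1$. Suppose that $g=u(\cdot,\tau_{\max})$ is a centered GP whose covariance is a positive multiple of $k_\theta$. The values of $u$ at short lengths are arbitrary and may depend on $g$. Suppose that (N1) holds conditionally on $u$.*

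*There are positive constants $d_0,c,C$, and $C_\delta$ for each $\delta\in(0,1)$, depending otherwise only on $m$ and the law of $g$, such that the following hold.*

*(a) If $d\le d_0$, then with probability at least $1-\delta$,*
$$\lim_{N\to\infty}\operatorname{Reg}(\hat\theta^N)\le\min\Big\{C_\delta\,d^3,\ \ C\,d^{5/2}\sqrt{\log\tfrac1{d\delta}}\Big\}.$$

*(b) For every grid, any $\tilde\theta\in\Theta$ computed from the exact values $g(\theta_1),\dots,g(\theta_M)$ and independent randomness satisfies*
$$\mathbb P\big(\operatorname{Reg}(\tilde\theta)\ge cM^{-3/m}\big)\ge c.$$
*If $u$ is drawn from the surrogate prior, this remains true when $\tilde\theta$ may use all values of $u$ on $\bar\Theta\times\mathcal T$.*

The two parts match for grids with $d=O(M^{-1/m})$.

Computing $\hat\theta^N$ needs no further training runs, and recommending off the grid is necessary to improve on order $d$. Indeed, with positive probability $\partial_1g\ge1$ throughout $\Theta$, by fact (G2) in Appendix A.4. On that event every point of a cell-centered lattice has regret at least $d/\sqrt m$.

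## 5 Examples

WPJ use $\mathcal T=\{200,600,1000\}$ for their smallest gridworld, so the short lengths have relative costs $0.2$ and $0.6$. We compute (2) for three models.

- **Nonsingular covariance.** The indicator of $\tau_{\max}$ belongs to $V$, so $\rho=0$.
- **Affine features.** Here $V_1=\{1-b(1-\gamma_\tau):b\in\mathbb R\}$, and
$$\rho=\min_b\max\Big\{\frac{|1-0.8b|}{0.2},\frac{|1-0.4b|}{0.6}\Big\}=\frac57.$$
By Theorem 1, BESD finds the better design in the example of Section 1, where equal allocation fails.
- **Features $(1,(1-\gamma_\tau)^2)$.** Klein et al. (2017) use these to model loss against training-set size. Now
$$\rho=\min_b\max\Big\{\frac{|1-0.64b|}{0.2},\frac{|1-0.16b|}{0.6}\Big\}=\frac{15}{13}.$$
Under the conditions of Theorem 2, BESD never trains to full length on a task whose reward cannot be reached in a short run.

The last two kernels have the same rank and lie on opposite sides of the threshold.

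## 6 Conclusion and Future Work

BESD does not need a correct model of the learning curve to be asymptotically optimal. It suffices that $\rho<1$, which can be checked by a small linear program before any training. Three questions remain open.

- **The boundary case.** Theorems 1 and 2 do not decide what happens when $\rho=1$.
- **Growing grids.** Our bound on $L$ deteriorates as the grid is refined. We prove no joint rate in $N$ and $d$.
- **Constants.** We have not optimized $L$ or the exponents in Theorem 1(c), and $C_\delta$ is not explicit.

## Appendix A: Proofs

### A.1 Notation and Preliminaries

We drop the index $n$ when discussing a single iteration. For $a\in\bar\Theta\times\mathcal T$, define the accumulated precision
$$w_a^n=\sum_{t<n}\frac{\mathbf 1\{(\theta^t,\tau^t)=a\}}{\lambda(q^t)}.$$
Write $\|v\|_K^2=v^\top K^+v$, where $K^+$ is the pseudoinverse. The centered surrogate posterior has a density on $\mathcal V$ proportional to
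$$\exp\Big(-\tfrac12\Big[\|v\|_K^2+\sum_aw_av(a)^2\Big]\Big).\tag{5}$$
Hence its covariance has range $\mathcal V$, and $\operatorname{Var}_nf(a)\le\min\{\kappa_+,1/w_a\}$.

Let $F=(f(\theta_i,\tau_{\max}))_{i\le M}$ have posterior mean $\hat U^n$ and covariance $\Sigma^n$. The map $v\mapsto v(\cdot,\tau_{\max})$ takes $\mathcal V$ onto $\mathbb R^M$, so $\Sigma^n$ is positive definite. With $Z$ standard normal, Gaussian updating gives
$$\nu^n(a,q)=H\bigg(\frac{\operatorname{Cov}_n(F,f(a))}{\sqrt{\lambda(q)+\operatorname{Var}_nf(a)}}\bigg),\qquad H(b)=\mathbb E\max_i(\hat U_i+b_iZ)-\max_i\hat U_i.\tag{6}$$

Let $i^*$ maximize $\hat U_i$, and set $\Delta_l=\hat U_{i^*}-\hat U_l$. Define $\psi(\Delta,s)=\mathbb E(sZ-\Delta)^+$. This function is homogeneous of degree one. For $s>0$ it is positive, strictly increasing in $s$, and strictly decreasing in $\Delta$.

**Lemma 1.** *(i) If $b=\sum_i\alpha_ib^i$ and $A=\sum_i|\alpha_i|\le1$, then $H(b)\le A\max_iH(b^i)$.*

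*(ii) For every $b\in\mathbb R^M$,*
$$\max_{l\ne i^*}\psi(\Delta_l,|b_l-b_{i^*}|)\le H(b)\le\sum_{l\ne i^*}\psi(\Delta_l,|b_l-b_{i^*}|).$$

*(iii) For every $q$, $\max_i\nu^n(\theta_i,\tau_{\max},q)>0$.*

*Proof.* The function $H$ is convex and even with $H(0)=0$, which gives (i). For (ii), write $H(b)=\mathbb E\max_{l\ne i^*}\big((b_l-b_{i^*})Z-\Delta_l\big)^+$. By (ii), $H(b)>0$ unless $b$ is a constant vector. Since $\Sigma$ has rank $M\ge2$, some column of $\Sigma$ is not constant, which gives (iii). ∎

### A.2 Proof of Theorem 1(a)

The argument is deterministic. For nonnegative weights $w$ on the short lengths, define the potential
$$\Psi(w)=\min_{h\in V_1}\sum_{\tau<\tau_{\max}}w_\tau h(\tau)^2.$$
By (2),
$$\Psi(w)\le\rho^2\sum_{\tau<\tau_{\max}}w_\tau\gamma_\tau^2.\tag{7}$$
We will show that, with boundedly many exceptions, each short evaluation selected by BESD raises the potential faster than (7) allows in the long run.

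The first lemma is a known property of weighted least squares (Stewart, 1989; Ben-Tal and Teboulle, 1990).

**Lemma 2.** *There is $\chi<\infty$, depending only on $V$, such that for all $w\ge0$ the minimum defining $\Psi(w)$ is attained at some $h$ with $\|h\|_2\le\chi$.*

*Proof.* Fix $h_0\in V_1$. If $V_1=\{h_0\}$ there is nothing to prove. Otherwise, on the short lengths, write the elements of $V_1$ as $h_0+Xz$, where $X$ has full column rank.

For positive weights, apply Cramer's rule and the Cauchy–Binet formula to the normal equations. They express the minimizing $z$ as an average of the vectors $-X_S^{-1}h_{0,S}$, where $S$ ranges over the row sets for which $X_S$ is square and nonsingular. The averaging weights are proportional to $\det(X_S)^2\prod_{\tau\in S}w_\tau$. These finitely many vectors do not depend on $w$, which gives the bound.

For general $w\ge0$, take a limit point of the minimizers for $w+\eta\mathbf 1$ as $\eta\downarrow0$. ∎

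At a given iteration, let $h_i$ be such a minimizer for the weights $(w_{(\theta_i,\tau)})_{\tau<\tau_{\max}}$. Let
$$\beta(a)=\Sigma^{-1}\operatorname{Cov}_n(F,f(a))\in\mathbb R^M$$
be the coefficients of the posterior regression of $f(a)$ on $F$. Put $B=\chi/\sqrt{\kappa_-}$.

**Lemma 3.** *For every short $a=(\theta_j,\tau)$ and every $i$,*
$$\sqrt{w_a}\,\big|\beta_i(a)-\mathbf 1\{i=j\}h_j(\tau)\big|\le B.$$

*Proof.* The function $\beta_i(\cdot)$ is the mean of (5) conditioned on the affine set $\mathcal A=\{v\in\mathcal V:v(\cdot,\tau_{\max})=e_i\}$. It therefore minimizes the quadratic form in (5) over $\mathcal A$. The full-length terms are constant on $\mathcal A$, so $\beta_i$ minimizes $\|v\|_K^2+Q(v)$, where $Q(v)=\sum_{a\text{ short}}w_av(a)^2$.

Define $\tilde v\in\mathcal A$ by $\tilde v(\theta_i,\cdot)=h_i$ and $\tilde v(\theta_l,\cdot)=0$ for $l\ne i$. It minimizes $Q$ over $\mathcal A$, so $Q(v)=Q(\tilde v)+Q(v-\tilde v)$ for all $v\in\mathcal A$. Hence
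$$Q(\beta_i-\tilde v)=Q(\beta_i)-Q(\tilde v)\le\|\tilde v\|_K^2\le B^2.$$
Keeping only the term of $Q$ indexed by $a$ proves the claim. ∎

**Lemma 4.** *Let $C_0=MB+(1+2MB\sqrt{\kappa_+})/\sqrt{\lambda_-}$. If BESD selects a short pair $a=(\theta_j,\tau)$ with $w_a>0$, then*
$$|h_j(\tau)|\ge\gamma_\tau-C_0/\sqrt{w_a}.$$

*Proof.* Let $q$ be the selected number of replications. Write $\lambda=\lambda(q)$, $\beta=\beta(a)$, $\sigma_i^2=\Sigma_{ii}$, and $b^i=\Sigma e_i/\sqrt{\lambda+\sigma_i^2}$. By (6), $\nu^n(\theta_i,\tau_{\max},q)=H(b^i)$ and $\nu^n(a,q)=H(\sum_i\alpha_ib^i)$, where
$$\alpha_i=\beta_i\sqrt{\frac{\lambda+\sigma_i^2}{\lambda+\operatorname{Var}_nf(a)}},\qquad|\alpha_i|\le|\beta_i|+\frac{|\beta_i|\sigma_i}{\sqrt{\lambda_-}}.$$

We have $\operatorname{Var}_n(\beta^\top F)\le\operatorname{Var}_nf(a)\le1/w_a$. The triangle inequality for standard deviations then gives
$$|\beta_j|\sigma_j\le w_a^{-1/2}+\sum_{i\ne j}|\beta_i|\sigma_i.$$
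By Lemma 3, the last sum is at most $MB\sqrt{\kappa_+/w_a}$, and $\sum_i|\beta_i|\le|h_j(\tau)|+MB/\sqrt{w_a}$. Therefore
$$A:=\sum_i|\alpha_i|\le|h_j(\tau)|+C_0/\sqrt{w_a}.$$

If $A<\gamma_\tau$, then Lemma 1(i) and (iii) give
$$\frac{\nu^n(a,q)}{q\tau}\le\frac{A\max_iH(b^i)}{q\tau}<\frac{\max_iH(b^i)}{q\tau_{\max}},$$
contradicting (3). So $A\ge\gamma_\tau$. ∎

We now count the short evaluations of a fixed design $\theta_j$. Let $\Psi_n$ be the potential of its weights at iteration $n$. This sequence is nondecreasing and $\Psi_0=0$.

Suppose that a short pair $a=(\theta_j,\tau)$ with $w_a>0$ is selected at iteration $n$, and let $\lambda=\lambda(q^n)$. Since $h_j$ is a least-squares minimizer, every $h\in V_1$ has weighted sum of squares at least $\Psi_n+w_a(h(\tau)-h_j(\tau))^2$. The evaluation adds $h(\tau)^2/\lambda$ to this sum. Thus
$$\Psi_{n+1}-\Psi_n\ge\min_{z\in\mathbb R}\Big\{w_a(z-h_j(\tau))^2+\frac{z^2}\lambda\Big\}=\frac{h_j(\tau)^2}{\lambda+1/w_a}.\tag{8}$$

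Set
$$\eta=\frac{1-\rho^2}4,\qquad\gamma_-=\frac{\tau_{\min}}{\tau_{\max}},\qquad W=\max\Big\{\frac{C_0^2}{\eta^2\gamma_-^2},\ \frac1{\eta\lambda_-}\Big\}.$$
Call a short evaluation of $a$ *early* if $w_a<W$ when it is selected, and *late* otherwise. Design $\theta_j$ has at most $L_0=|\mathcal T|(\lambda_+W+1)$ early evaluations. For a late one, Lemma 4 and (8) give
$$\Psi_{n+1}-\Psi_n\ge\frac{(1-\eta)^2}{1+\eta}\,\frac{\gamma_\tau^2}\lambda\ge(1-3\eta)\frac{\gamma_\tau^2}\lambda=(\rho^2+\eta)\frac{\gamma_\tau^2}\lambda.$$

Let $P_n$ be the sum of $\gamma_\tau^2/\lambda$ over the late evaluations of $\theta_j$ before iteration $n$. Combining the last display with (7),
$$(\rho^2+\eta)P_n\le\Psi_n\le\rho^2\big(P_n+L_0/\lambda_-\big).$$
Hence $P_n\le L_0/(\eta\lambda_-)$ for all $n$. Each late evaluation contributes at least $\gamma_-^2/\lambda_+$ to $P_n$. Summing over the designs proves part (a) with
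$$L=ML_0\Big(1+\frac{\lambda_+}{\eta\lambda_-\gamma_-^2}\Big).\qquad∎$$

### A.3 Proof of Theorem 1(b) and (c)

Let $U_i=u(\theta_i,\tau_{\max})$, $x_i^n=1+w^n_{(\theta_i,\tau_{\max})}$, and $x^n_{\min}=\min_ix^n_i$. Define
$$S_i^n=\sum_{t<n}\mathbf 1\{(\theta^t,\tau^t)=(\theta_i,\tau_{\max})\}\frac{\varepsilon^{t+1}}{\lambda(q^t)},\qquad Y=1+\sum_{t\ge0:\ \tau^t<\tau_{\max}}|y^{t+1}|.$$
By part (a), the sum in $Y$ has at most $L$ terms. Constants in this section are positive and deterministic. They may depend on the instance but not on the iteration.

**Lemma 5.** *At every iteration, for all $i$ and all $l\ne i$,*
$$\|\Sigma e_i\|_\infty\le\frac C{x_i},\qquad\|\Sigma(e_l-e_i)\|_\infty\ge\frac c{\min(x_l,x_i)},\tag{9}$$
$$x_i\,|\hat U_i-U_i|\le|S_i|+C\Big(Y+\max_j\frac{|S_j|}{x_j}\Big).\tag{10}$$

*Proof.* First condition the surrogate on the short evaluations made so far, obtaining $F\sim\mathcal N(\tilde U,J^{-1})$. The corresponding quadratic form in (5) has eigenvalues on $\mathcal V$ between $1/\kappa_+$ and $1/\kappa_-+L/\lambda_-$. Since $v\mapsto v(\cdot,\tau_{\max})$ is a fixed surjection, $cI\preceq J\preceq CI$. The GP mean formula, with at most $L$ observations of noise variance at least $\lambda_-$, gives $\|\tilde U-U\|\le CY$.

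Now add the full-length evaluations. With $D=\operatorname{diag}(x_i)$,
$$\Sigma^{-1}=J+D-I,\qquad\Sigma^{-1}(\hat U-U)=J(\tilde U-U)+S.$$
The matrix $\Sigma D=I+\Sigma(I-J)$ is bounded, which gives the first part of (9). For $p=\Sigma(e_l-e_i)$, rows $l$ and $i$ of $(J+D-I)p=e_l-e_i$ give $1\le(\min(x_l,x_i)+C)\|p\|_\infty$. Since all $x_j\ge1$, this gives the second part.

Finally, $\hat U-U=(\Sigma D)D^{-1}\big(J(\tilde U-U)+S\big)$ has norm at most $C(Y+\max_j|S_j|/x_j)$. Substituting this bound into the right side of
$$D(\hat U-U)=S+J(\tilde U-U)+(I-J)(\hat U-U)$$
proves (10). ∎

Let $l^*$ minimize $\Delta_l$ over $l\ne i^*$. Write $G=\Delta_{l^*}$ and $R=\max_l\Delta_l$.

**Lemma 6.** *There are constants $c_1,C_1,c_2$ such that, whenever BESD selects $(\theta_j,\tau_{\max})$,*

*(i) $\psi(R,c_1/x_{\min})\le C_1/x_j$;*

*(ii) $\min(x_{i^*},x_{l^*})\ge c_2x_j$;*

*(iii) $R\,x_{\min}\ge c_2\,G\,x_j$.*

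*Proof.* We compare full-length evaluations that use the selected $q$. The denominators in (6) lie between $\sqrt{\lambda_-}$ and $\sqrt{\lambda_++\kappa_+}$. Lemma 1(ii) and the first part of (9) give
$$\nu^n(\theta_j,\tau_{\max},q)\le M\psi(G,C/x_j)=\psi(MG,MC/x_j)\le\psi(G,C_1/x_j).$$
For each $l\ne i^*$, the second part of (9) provides an $i$ with $|\Sigma_{li}-\Sigma_{i^*i}|\ge c/\min(x_l,x_{i^*})$. The knowledge gradient of $\theta_i$ is at most that of $\theta_j$, so Lemma 1(ii) yields
$$\psi\Big(\Delta_l,\frac{c_1}{\min(x_l,x_{i^*})}\Big)\le\psi\Big(G,\frac{C_1}{x_j}\Big)\qquad\text{for all }l\ne i^*.$$

Taking $l=l^*$ gives (ii) with $c_2=c_1/C_1$.

Next take $l$ with $\min(x_l,x_{i^*})=x_{\min}$, and put $s=c_1/x_{\min}$ and $s'=C_1/x_j$. Then $\psi(R,s)\le\psi(G,s')\le s'$, which is (i).

Claim (iii) says that $R/s\ge G/s'$. If $s\le s'$, this follows from $R\ge G$. If $s>s'$, then $s\,\psi(R/s,1)\le s'\psi(G/s',1)$ implies $\psi(R/s,1)<\psi(G/s',1)$, so $R/s>G/s'$. ∎

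**Proof of (b).** The series $\sum_t(S_i^{t+1}-S_i^t)/x_i^{t+1}$ is a martingale, because $x_i^{t+1}$ is $\mathscr F^t$-measurable. By (N1), its second moments are at most
$$\frac{\bar\sigma^2}{\lambda_-^2}\sum_{k\ge1}(1+k/\lambda_+)^{-2}<\infty,$$
so it converges almost surely. By Kronecker's lemma, $S_i^n/x_i^n\to0$ if $x_i^n\to\infty$. Otherwise this ratio is eventually constant. By (10), the sequence $\hat U^n$, and hence $R^n$, is almost surely bounded.

By part (a), some design $\theta_j$ is evaluated at full length infinitely often. Along those iterations the right side of Lemma 6(i) tends to zero. Since $R^n$ is bounded and $x_{\min}^n$ is nondecreasing, this forces $x^n_{\min}\to\infty$. Now (10) gives $\hat U^n\to U$. The grid is finite, so (4) holds eventually. ∎

**Proof of (c).** We may assume that the $U_i$ are not all equal. Let $\Delta_0$ be the smallest positive difference between them. For $\eta\in(0,1]$ and $T\ge1$, define
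$$\mathcal E=\big\{Y\le\eta T\big\}\cap\big\{|S_i^n|\le\eta(x_i^n+T)\text{ for all }i,n\big\}.$$

Put $\alpha=2\eta\lambda_-/\bar\sigma^2$. By (N2), the processes $\exp(\alpha(\pm S_i^n-\eta x_i^n))$ are supermartingales starting below one. By Ville's inequality, the second event fails with probability at most $2Me^{-\alpha\eta T}$.

The event that the $k$th short evaluation occurs at iteration $t$ belongs to $\mathscr F^t$. So the noise in that evaluation exceeds $z$ in absolute value with probability at most $2e^{-z^2/(2\bar\sigma^2)}$. A union bound over $k\le L$ controls $Y$. Altogether,
$$\mathbb P(\mathcal E^c)\le C_\eta e^{-c_\eta T}.\tag{11}$$

The numbered constants below do not depend on $\eta$, $T$ or $N$. On $\mathcal E$, inequality (10) gives, at every iteration,
$$|\hat U_i-U_i|\le C_2\,\eta\,(1+T/x_i),\qquad R\,x_{\min}\le C_3(x_{\min}+\eta T).\tag{12}$$

Among the first $N$ iterations, some design $\theta_j$ receives at least $(N-L)/M$ full-length evaluations. Let $n<N$ be the last of them. For large $N$ we have $x_j^n\ge c_3N$. We claim that on $\mathcal E$, for small $\eta$ and large $N$,
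$$x^n_{\min}\ge c_4T\tag{13}$$
in each of the following two cases.

*Distinct values, with $T=N$.* By Lemma 6(ii) and (12), the estimation errors of $i^*$ and $l^*$ at iteration $n$ are at most $C_2\eta(1+1/(c_2c_3))$. For small $\eta$ this gives $G\ge\Delta_0/2$. Lemma 6(iii) and (12) then give
$$C_3(x_{\min}+\eta T)\ge c_2c_3\Delta_0T/2,$$
which implies (13) for small $\eta$.

*General values, with $T=\sqrt{\log N}$.* If $x_{\min}\ge\sqrt N$, then (13) holds. Otherwise Lemma 6(i) gives $\psi(Rx_{\min}/c_1,1)\le CN^{-1/2}$. For $z\ge0$ we have $\psi(z,1)\ge\mathbb P(Z\ge z+1)\ge ce^{-z^2}$. Hence $Rx_{\min}\ge c_5T$ for large $N$, and (12) gives (13) for small $\eta$.

Since $x_i^N\ge x^n_{\min}$, (12) and (13) yield $\|\hat U^N-U\|_\infty\le C_2\eta(1+1/c_4)$. Fix $\eta$ so small that this is less than $\Delta_0/2$. Then (4) holds on $\mathcal E$, and (11) gives both bounds. Small values of $N$ are covered by enlarging $C$. ∎

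### A.4 Proof of Theorem 2

Suppose that BESD first chooses $\tau_{\max}$ at iteration $n$, selecting $(\theta_j,\tau_{\max},q)$. All earlier observations are zero. Therefore $\hat U^n=0$ and
$$H(b)=\frac{\max_ib_i-\min_ib_i}{\sqrt{2\pi}}.$$
Let $l$ and $l'$ index the largest and smallest entries of $\Sigma e_j$, and define
$$h(\tau)=\operatorname{Cov}_n\big(F_l-F_{l'},f(\theta_j,\tau)\big).$$
The posterior covariance has range $\mathcal V$, so $h\in V$. The selected evaluation has positive value by Lemma 1(iii), so $h(\tau_{\max})>0$. By (2), some short $\tau$ satisfies $|h(\tau)|\ge\rho\gamma_\tau h(\tau_{\max})$.

The variance condition gives $\lambda(q)+\operatorname{Var}_nf(\theta_j,\tau)<\rho^2\lambda(q)$. Hence
$$\frac{\nu^n(\theta_j,\tau,q)}{q\tau}>\frac{h(\tau_{\max})}{q\tau_{\max}\sqrt{2\pi\lambda(q)}}\ge\frac{\nu^n(\theta_j,\tau_{\max},q)}{q\tau_{\max}},$$
contradicting (3).

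Now let $u_i$ be the indicator of $(\theta_i,\tau_{\max})$, for $i=1,\dots,M$. Under each $u_i$ the algorithm observes only zeros, so its sequence of recommendations has the same law. The $M$ events "$\theta^N_{\rm rec}=\theta_i$ for all large $N$" are disjoint. One of them has probability at most $1/M$, and the corresponding $u_i$ is the required objective. ∎

### A.5 Proof of Theorem 3

Constants in this section depend only on $m$ and the law of $g$. We use two standard facts about the Matérn-5/2 process (Adler and Taylor, 2007; Wendland, 2005; Bogachev, 1998).

- **(G1)** The paths of $g$ are $C^2$, and $\mathbb E|\partial^\alpha g(\theta)-\partial^\alpha g(\theta')|^2\le C\|\theta-\theta'\|$ for $|\alpha|=2$.
- **(G2)** The RKHS of $g$ is the restriction to $\Theta$ of the Sobolev space $H^{(5+m)/2}(\mathbb R^m)$, with an equivalent norm. By the Cameron–Martin theorem, adding a polynomial to $g$ gives an equivalent law, and every $C^1$-neighborhood of a polynomial has positive probability.

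Let $\bar g=\mathbb E[g\mid g(\theta_1),\dots,g(\theta_M)]$ be the kernel interpolant, and let $r=g-\bar g$. The process $r$ is centered Gaussian, vanishes on $\bar\Theta$, and is independent of the grid values of $g$. By this independence, $r$ also satisfies the bound in (G1).

**Lemma 7.** *There are $A_0$ and $d_0\le1/2$, depending only on $m$, with the following properties. If $d\le d_0$, then $A_0d\le1$ and $\bar\Theta$ lies in no hyperplane. Moreover, for every axis-parallel cube $\mathcal C\subseteq\Theta$ of side $A_0d$ and every $t\ge0$, with probability at least $1-e^{-t^2}$,*
$$\sup_{\mathcal C}\|\nabla^jr\|\le C(1+t)\,d^{5/2-j},\qquad j=0,1,2.$$

*Proof.* By equivalence of norms and scaling, there is $A\ge1$ such that
$$\sup_{\mathcal C}\|\nabla^jP\|\le A\ell^{-j}\sup_{\mathcal C}|P|,\qquad j=0,1,2,$$
for all polynomials $P$ of degree at most two and all cubes of side $\ell$. Set $A_0=2A(1+\sqrt m)$, $d_0=1/A_0$, and $\ell=A_0d$.

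Every point of $\mathcal C$ is within $\sqrt m\,d$ of the center of a closed ball of radius $d$ contained in $\mathcal C$. That ball contains a grid point. The gradient bound therefore gives
$$\sup_{\mathcal C}|P|\le\max_{\bar\Theta\cap\mathcal C}|P|+\tfrac12\sup_{\mathcal C}|P|.$$
In particular, no nonzero affine function vanishes on $\bar\Theta$.

Let $\omega$ be the largest oscillation on $\mathcal C$ of a second partial derivative of $r$. Let $P$ be the quadratic Taylor polynomial of $r$ at a point $\theta\in\mathcal C$. Since $r$ vanishes on the grid, $|P|\le Cd^2\omega$ on $\bar\Theta\cap\mathcal C$. The two displays give
$$\|\nabla^jr(\theta)\|=\|\nabla^jP(\theta)\|\le Cd^{2-j}\omega.$$
By (G1) and Dudley's entropy bound, $\mathbb E\omega\le C\sqrt d$. The increments defining $\omega$ have variance at most $Cd$. The Borell–TIS inequality then gives $\omega\le C(1+t)\sqrt d$ with probability at least $1-e^{-t^2}$. ∎

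The next lemma covers maximizers on the boundary as well as in the interior.

**Lemma 8.** *Almost surely, $g$ has a unique maximizer $\theta^*$, and there is a random $\zeta>0$ such that*
$$\operatorname{Reg}(\theta)\ge\zeta\|\theta-\theta^*\|^2\qquad\text{for all }\theta\in\Theta.$$
*The law of $\theta^*$, restricted to the interior of $\Theta$, is nonzero and absolutely continuous.*

*Proof.* Fix a path. Put $g_p(\theta)=g(\theta)+p^\top\theta$ and $\Phi(p)=\max_\Theta g_p$. The function $\Phi$ is convex and Lipschitz. By Alexandrov's theorem (Evans and Gariepy, 1992, §6.4), it has a second-order expansion at almost every $p$.

Fix such a $p$. Every maximizer of $g_p$ is a subgradient of $\Phi$ at $p$, so the maximizer is unique and equals $\theta_p=\nabla\Phi(p)$. The expansion and the Lipschitz property give a finite $\Lambda>0$ such that
$$g_p(\theta)+z^\top\theta\le\Phi(p+z)\le\Phi(p)+z^\top\theta_p+\Lambda\|z\|^2\qquad\text{for all }\theta,z.$$
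Choosing $z=(\theta-\theta_p)/(2\Lambda)$ yields $\Phi(p)-g_p(\theta)\ge\|\theta-\theta_p\|^2/(4\Lambda)$.

By Fubini's theorem, there is a deterministic $p$ for which $g_p$ has this growth property almost surely. By (G2), so does $g$.

Let $E$ be a Borel null set in the interior of $\Theta$. Since $\nabla g$ is Lipschitz, $\nabla g(E)$ is null. So for almost every $p$, the function $g_p$ has no critical point in $E$. Fubini's theorem and (G2) give $\mathbb P(\theta^*\in E)=0$.

Finally, apply (G2) to a strictly concave quadratic centered in $\Theta$. This shows that $\theta^*$ is interior with positive probability. ∎

**Proof of (a).** The prior has mean zero and a product kernel, so $\mu^N(\cdot,\tau_{\max})$ is a linear combination of the functions $k_\theta(\cdot,\theta_i)$. It is therefore the kernel interpolant of its own grid values. By Theorem 1(b), applied conditionally on $u$, it converges uniformly to $\bar g$ almost surely.

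A continuous Gaussian process on a compact metric space has an almost surely unique maximizer if all increments between distinct points have positive variance (Kim and Pollard, 1990, Lemma 2.6). If $\bar g(\theta)-\bar g(\theta')$ had variance zero with $\theta\ne\theta'$, then $k_\theta(\theta,\theta_i)=k_\theta(\theta',\theta_i)$ for all $i$. The kernel is strictly decreasing in the scaled distance, so $\bar\Theta$ would lie in a hyperplane, contrary to Lemma 7.

Thus $\bar g$ has a unique maximizer $\hat\theta$, which is independent of $r$, and $\hat\theta^N\to\hat\theta$. Since $\bar g(\theta^*)\le\bar g(\hat\theta)$, the limiting regret satisfies
$$\mathcal R:=\operatorname{Reg}(\hat\theta)\le r(\theta^*)-r(\hat\theta).\tag{14}$$

Each of the following events has probability at least $1-\delta/3$.

1. $\sup_\Theta\|\nabla^jr\|\le Cd^{5/2-j}\sqrt{\log(1/(d\delta))}$ for $j=0,2$. This follows from Lemma 7 and a union bound over $O(d^{-m})$ cubes.
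2. $\|\nabla r(\hat\theta)\|\le Cd^{3/2}\sqrt{\log(3/\delta)}$. This follows by conditioning on $\hat\theta$ and applying Lemma 7 to one cube containing it.
3. $\zeta\ge\zeta_\delta$, for a deterministic $\zeta_\delta>0$ that does not depend on the grid. This follows from Lemma 8.

Work on their intersection. The first event and (14) give the bound $Cd^{5/2}\sqrt{\log(1/(d\delta))}$.

There is $d_\delta>0$ such that, for $d\le d_\delta$, the first event also gives $\sup_\Theta\|\nabla^2r\|\le\zeta_\delta$. Put $z=\|\theta^*-\hat\theta\|$, so that $\zeta_\delta z^2\le\mathcal R$. Taylor's formula in (14) yields
$$\mathcal R\le\|\nabla r(\hat\theta)\|\,z+\tfrac12\zeta_\delta z^2\le\|\nabla r(\hat\theta)\|\sqrt{\mathcal R/\zeta_\delta}+\tfrac12\mathcal R.$$
Hence $\mathcal R\le4\|\nabla r(\hat\theta)\|^2/\zeta_\delta\le C_\delta d^3$. For $d_\delta<d\le d_0$, the bound of the previous paragraph is at most $C_\delta d^3$ after enlarging $C_\delta$. ∎

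**Proof of (b).** We use only that the pair $(\tilde\theta,\bar g)$ is independent of $r$. This is clear in the first setting of (b). It holds in the second because the product form (1) gives $\operatorname{Cov}(r(\theta),u(\theta_i,\tau))=0$ for all $\theta,i,\tau$.

*Step 1: the gradient is uncertain away from the grid.* Let $0<\ell\le1$, and let $\theta\in\Theta$ be at distance at least $\ell$ from $\bar\Theta$. Fix a smooth $\varphi$, supported in the open unit ball, with $\partial_1\varphi(0)=1$. The function $v=\ell^{5/2}\varphi((\cdot-\theta)/\ell)$ vanishes on $\bar\Theta$ and has $\partial_1v(\theta)=\ell^{3/2}$. By (G2) and scaling, its RKHS norm is at most $C$.

The variable $\partial_1r(\theta)$ is a linear functional of $g$ of the form $\partial_1g(\theta)-\sum_ia_ig(\theta_i)$. Its standard deviation is the norm of this functional on the RKHS. Testing against $v$ gives
$$\operatorname{sd}\big(\partial_1r(\theta)\big)\ge c\,\ell^{3/2}.\tag{15}$$

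*Step 2: the maximizer is often away from the grid.* Let $p_0>0$ be the probability that $\theta^*$ is interior. Take $\ell=\ell_0M^{-1/m}$ with $\ell_0\le1$. The points within distance $2\ell$ of the grid have total volume at most $(4\ell_0)^m$.

By Lemma 8, we can therefore fix positive constants $\ell_0,\zeta_0,\Gamma$, independent of the grid, such that the following event $\mathcal G$ has probability at least $p_0/2$:
$$\theta^*\text{ is interior},\qquad\operatorname{dist}(\theta^*,\bar\Theta)\ge2\ell,\qquad\zeta\ge\zeta_0,\qquad\sup_\Theta\|\nabla^2g\|\le\Gamma.$$

*Step 3: small regret requires a small gradient.* Let $0<\eta\le\zeta_0$. Suppose that $\mathcal G$ holds and $\operatorname{Reg}(\tilde\theta)<\eta\ell^3$. Then $\|\tilde\theta-\theta^*\|\le\sqrt{\eta/\zeta_0}\,\ell^{3/2}\le\ell$. Since $\nabla g(\theta^*)=0$, it follows that
$$\operatorname{dist}(\tilde\theta,\bar\Theta)\ge\ell\qquad\text{and}\qquad|\partial_1g(\tilde\theta)|\le\Gamma\sqrt{\eta/\zeta_0}\,\ell^{3/2}.\tag{16}$$

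Conditionally on $(\tilde\theta,\bar g)$, the variable $\partial_1g(\tilde\theta)$ is Gaussian. By (15), its standard deviation is at least $c\,\ell^{3/2}$ whenever the first condition in (16) holds. So (16) has probability at most $C\Gamma\sqrt{\eta/\zeta_0}$.

Fix $\eta$ so that this is at most $p_0/4$. Then
$$\mathbb P\big(\operatorname{Reg}(\tilde\theta)\ge\eta\,\ell_0^3\,M^{-3/m}\big)\ge p_0/4.\qquad∎$$
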